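# Low-rank Matrix Recovery from Linear Measurements in Less Than One Data Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many entries of the sensing matrices must be read to recover a $d\times d$ matrix of rank $r$ from noiseless Gaussian measurements. At the optimal sample size $N\asymp rd$, one data pass costs $rd^3$. We prove that every classical algorithm reads $\widetilde\Omega(rd^3)$ entries, even for a small constant relative error. In contrast, we give a quantum algorithm that reaches relative error $\varepsilon$ at cost $\widetilde O(rd^2/\varepsilon)$. It needs only the restricted isometry property, does not depend on the condition number, and attains the minimax statistical error under noise. Our main technical result is the matching quantum lower bound $\widetilde\Omega(rd\min\{d/\varepsilon,d^2\})$. Both lower bounds hold for any polynomial number of measurements, with the observations given exactly and for free.

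## 1 Introduction

In matrix sensing, an unknown matrix $X^*\in\mathbb R^{d_1\times d_2}$ of rank at most $r$ is observed through

$$y=\mathcal A_N(X^*)+\zeta,\qquad \mathcal A_N(X)=(\langle A_1,X\rangle,\dots,\langle A_N,X\rangle)^\top,\tag{1.1}$$

where the $A_i$ are sensing matrices and $\zeta$ is noise. Write $d'=\max\{d_1,d_2\}$ and $p=d_1d_2$. For standard Gaussian $A_i$, the optimal sample size is $N\asymp rd'$ (Candès and Plan, 2011). The answer has $O(rd')$ parameters, whereas the input has $Np$ entries.

Zhang, Wang and Gu (2017) identified the full gradient, which reads the whole input, as the computational bottleneck. Their stochastic variance-reduced method costs $O((N+\kappa^2b)d'^2\log(1/\varepsilon))$, where $\kappa$ is the condition number of $X^*$ and $b$ is the batch size. It still computes a full gradient in each stage. Later methods have fewer or better conditioned iterations, and they too read everything. This leaves open whether a data pass is necessary at all.

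We show that the answer depends on the model of computation. The number of entry queries needed for relative error $\varepsilon$ is

$$\widetilde\Theta(rd'p)\ \text{ classically},\qquad\quad \widetilde\Theta\big(rd'\min\{\sqrt p/\varepsilon,\ p\}\big)\ \text{ quantumly}.\tag{1.2}$$

Thus no subsampling or variance reduction scheme beats one pass over $O(rd')$ measurements by more than logarithmic factors. A quantum algorithm saves a factor $\varepsilon\sqrt p$, and no more.

The gap has a simple source. A sum of $p$ random terms has size $\sqrt p$. Estimating it to that precision takes order $p$ classical samples, but only order $\sqrt p$ quantum queries.

The main difficulty is the quantum lower bound. An exact observation couples all entries of its sensing matrix. A single fully read measurement carries infinitely many bits and identifies $X^*$ within any finite family, so packing arguments fail. A quantum algorithm can also choose in superposition which measurements to read. We construct a unitary that shifts the exact value of a Gaussian sum while almost commuting with every entry query. It splits any algorithm into branches that each know only a few measurements exactly. We then show that each branch succeeds with exponentially small probability.

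Section 2 reviews related work. Section 3 describes the algorithm, Section 4 states the results, and Section 5 proves them. Section 6 concludes.

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\sigma_j(\cdot)$ for the Frobenius norm, spectral norm and singular values. An unmarked norm is the Euclidean or operator norm. $\mathcal P_r$ denotes best rank-$r$ approximation, and

$$\|W\|_{(k)}=\|\mathcal P_k(W)\|_F=\max\{\langle W,X\rangle:\operatorname{rank}X\le k,\ \|X\|_F\le1\}.$$

We assume $r\le\min\{d_1,d_2\}$. The letters $c,C$ denote positive absolute constants. A tilde hides powers of $\log(Np/\varepsilon)$.

## 2 Related Work

Singular value projection (Jain et al., 2010) and factored gradient descent (Tu et al., 2016) converge linearly under the restricted isometry property. Recent work obtains rank-optimal sample sizes for gradient descent with spectral initialization (Stöger and Zhu, 2024), scaled gradient descent (Li and Huang, 2026), and the quadratically convergent Riemannian Gauss–Newton method (Wu et al., 2026). All of these methods read the whole input.

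Related lower bounds concern memory (Sharan et al., 2019), rounds of adaptive measurements (Kacham and Woodruff, 2023), or regression with a cap on the attributes seen per example (Bullins et al., 2016). We restrict only the total number of entries read.

Our algorithm combines known tools. Its outer loop is singular value projection. Its sketches join the gradient method of Jordan (2005) to quantum mean estimation (Montanaro, 2015), as in Cornelissen et al. (2022).

The closest work is Chen, Gilyén and de Wolf (2025). They find a top eigenvector with $d^{1.5+o(1)}$ entry queries and prove a nearly matching lower bound. We borrow their idea of making the estimation errors Gaussian inside the noisy power method (Hardt and Price, 2014; Balcan et al., 2016). Applied directly to rank-one spectral initialization, their algorithm costs about $d^{2.5}$, because each gradient entry is a sum of $N\asymp d$ terms.

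The quantum lower bound draws on purified inputs (Ambainis, 2002; Zhandry, 2019), the expansion of weak queries (Cleve et al., 2009), the polynomial method (Beals et al., 2001), and dimension counting (Farhi et al., 1999). For a single Boolean sum, the corresponding bound is due to Nayak and Wu (1999). The new ingredients are Lemmas 5.4 and 5.5, which handle many real sums tied together by exact observations.

| Method | Model | Cost |
|---|---|---|
| Jain et al. (2010) | classical | $O(rd^3\log(1/\varepsilon))$ |
| Tu et al. (2016) | classical | $O(\kappa rd^3\log(1/\varepsilon))$ |
| Zhang et al. (2017) | classical | $O((rd+\kappa^2b)d^2\log(1/\varepsilon))$ |
| Any algorithm (Theorem 4.5) | classical | $\widetilde\Omega(rd^3)$ |
| Algorithm 1 (Theorem 4.3) | quantum | $\widetilde O(rd^2/\varepsilon)$ |
| Any algorithm (Theorem 4.6) | quantum | $\widetilde\Omega(\min\{rd^2/\varepsilon,\ rd^3\})$ |

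Table 1: Cost of noiseless recovery for $d_1=d_2=d$ and $N\asymp rd$.

## 3 The Proposed Algorithm

Let $a\in\mathbb R^{Np}$ list the entries of all the $A_i$. For a known linear map $\mathcal L$, the routine $\mathrm{Sketch}(\mathcal La,\alpha)$ returns, approximately, $\mathcal La$ plus independent $N(0,\alpha^2)$ errors. Lemma 5.1 implements it with quantum queries.

Each stage of Algorithm 1 estimates the residuals once and stores them as a snapshot. The inner loop works with the stored residuals, whose size shrinks with the error. Its cost therefore does not grow from stage to stage.

Set $\bar d=d_1+d_2$, $\eta=c_0/\log^2(2Np/\varepsilon)$ and $L=\lceil C_0\log(\bar d/\eta)\rceil$. The constant $C_0$ is large, and $c_0,c_1$ are small.

**Algorithm 1** Sketched Singular Value Projection

1. **Input:** $y$; query access to the $A_i$; rank $r$; a bound $R\ge\|X^*\|_F$; accuracy $\varepsilon$.
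2. Set $X_0=0$ and $S=\lceil\log_2(1/\varepsilon)\rceil$.
3. **For** $s=0,\dots,S-1$, with $R_s=2^{-s}R$:
   - $e=y-\mathrm{Sketch}\big(\mathcal A_N(X_s),\ c_1\eta R_s\sqrt{N/(rd')}\big)$;
   - obtain $\widehat G$ from Algorithm 2 with $\tau=R_s/(40\sqrt{2r})$;
   - $X_{s+1}=\mathcal P_r(X_s+\widehat G)$.
4. **Output:** $X_S$ in factored form.

Algorithm 2 approximates $G=N^{-1}\sum_ie_iA_i$ without forming it. It uses the symmetric matrix $H=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. For stored $e$ and $V$, the product $HV$ is linear in $a$.

**Algorithm 2** Sketched Subspace Iteration

1. **Input:** $e$; threshold $\tau$.
2. Set $k=\min\{16r,\bar d\}$. Let $V_0$ orthonormalize a standard Gaussian $\Omega\in\mathbb R^{\bar d\times k}$.
3. **For** $t=0,\dots,L$: set $Y_t=\mathrm{Sketch}\big(HV_t,\ c_1\tau\eta^3/(L^2\sqrt{\bar d})\big)$, and let $V_{t+1}$ orthonormalize $Y_t$.
4. **Output:** the upper right block $\widehat G$ of $Y_LV_L^\top$, in factored form.

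## 4 Main Theory

**Definition 4.1.** $\mathcal A_N$ has the $k$-RIP with parameter $\delta_k$ if $\big|N^{-1}\|\mathcal A_N(X)\|^2-\|X\|_F^2\big|\le\delta_k\|X\|_F^2$ whenever $\operatorname{rank}X\le k$.

**Definition 4.2.** Every algorithm knows $y$ exactly. A *classical* $T$-query algorithm may be randomized, and adaptively reads at most $T$ entries $(A_i)_{jk}$.

A *quantum* $T$-query algorithm has an index register and a work register of arbitrary finite dimension. It alternates unitaries, which may depend on $y$, with $T$ queries of the form

$$\sum_{i,j,k}|ijk\rangle\langle ijk|\otimes U\big((A_i)_{jk}\big).$$

Here $U$ is any measurable unitary-valued function. The output is a function of $y$ and of a final measurement outcome.

The lower bounds therefore allow access at any precision. Algorithm 1 needs only the standard oracle, which writes $O(\log(Np/\varepsilon))$ bits of an entry into a register. For running time we charge one step per query, arithmetic operation or random access to memory, also in superposition.

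**Theorem 4.3.** Suppose $\mathcal A_N$ has the $4r$-RIP with $\delta_{4r}\le1/120$. Let $\zeta$ have independent, centered, $\nu$-sub-Gaussian entries. Let $\varepsilon\in(0,1)$ satisfy $\varepsilon R\ge C\nu\sqrt{rd'/N}$. With probability at least $0.9$, Algorithm 1 achieves

$$\|X_S-X^*\|_F\le\varepsilon R\quad\text{using}\quad\widetilde O\big(\sqrt{Np\cdot rd'}/\varepsilon\big)\text{ queries}.$$

Its running time obeys the same bound plus $\widetilde O(N)$.

**Remark 4.4.** At constant accuracy, the query cost is the geometric mean of the input and output sizes. For $N\asymp rd'$ the cost is $\widetilde O(rd'\sqrt p/\varepsilon)$. The smallest permitted error, $\nu\sqrt{rd'/N}$ up to a constant, is the minimax rate (Candès and Plan, 2011). No incoherence assumption or preprocessing of the sensing matrices is needed.

For the lower bounds, let the $A_i$ be independent standard Gaussian matrices and let $\zeta=0$. An algorithm is *$\varepsilon$-accurate* if $\mathbb P(\|\widehat X-X^*\|_F\le\varepsilon)\ge2/3$ for every $X^*$ of rank at most $r$ with $\|X^*\|_F=1$. Both theorems assume

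$$d'\ge C,\qquad N\le e^{cd'},\qquad 0<\varepsilon\le1/2000.$$

**Theorem 4.5.** Every $\varepsilon$-accurate classical algorithm has $T\ge c\,rd'p/\log^2(Np)$.

**Theorem 4.6.** Every $\varepsilon$-accurate quantum algorithm has

$$T\ge\frac{c\,rd'}{\log^2(Np)}\min\Big\{\frac{\sqrt p}{\varepsilon},\ p\Big\}.$$

**Remark 4.7.** The first $Crd'$ Gaussian measurements have the required RIP with high probability. One can run Algorithm 1 on them, or read them entirely. This proves (1.2) for $Crd'\le N\le\mathrm{poly}(d')$. The case $d_2=r=1$ gives $\widetilde\Theta(\min\{d^{3/2}/\varepsilon,d^2\})$ quantum queries for overdetermined Gaussian linear systems in $d$ unknowns.

**Remark 4.8.** Taking $\varepsilon=p^{-1/2}$ shows that any algorithm with cost $K\log(1/\varepsilon)$ has $K=\widetilde\Omega(rd'p)$. So even a quantum algorithm cannot converge linearly with stages much cheaper than a data pass. Both lower bounds extend to noisy observations, since an algorithm can add the noise itself.

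## 5 Proofs of the Main Theory

The lemmas of this section are proved in Appendix A.

### 5.1 Proof of Theorem 4.3

**Lemma 5.1** (Gaussian sketch). Suppose $\|a\|^2\le2Np$. A quantum algorithm can sample within total variation $C\eta$ of $N(\mathcal La,\alpha^2I)$ using $1+\sqrt{Np}\,\|\mathcal L\|_F/(\alpha\eta^2)$ queries, up to logarithmic factors.

**Lemma 5.2** (Subspace iteration). Suppose the sketch errors are exactly Gaussian and $\sigma_{4r+1}(G)\le\tau$. Then $\|\widehat G-G\|_2\le9\tau$ with probability at least $1-CL\eta$.

*Proof of Theorem 4.3.* Applying the RIP to matrices with one nonzero entry gives $\|a\|^2\le2Np$. There are $S(L+2)$ sketches, and $SL\eta$ is small. We may therefore treat all sketch errors as exactly Gaussian, at a small cost in probability.

*Accuracy.* Assume that $\Delta=X^*-X_s$ has $\|\Delta\|_F\le R_s$, as holds for $s=0$. Then $e=\mathcal A_N(\Delta)+\zeta+\zeta'$, where $\zeta'$ comes from the residual sketch. Hence

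$$W:=G-\Delta=(N^{-1}\mathcal A_N^*\mathcal A_N-I)\Delta+N^{-1}\mathcal A_N^*\zeta+N^{-1}\mathcal A_N^*\zeta'.$$

By Lemma B.1, each term has $(2r)$-norm at most $R_s/120$. For $\zeta$ this uses $R_s\ge\varepsilon R$ and one event of probability $0.99$. For $\zeta'$ it fails with probability at most $\eta$ per stage.

Thus $\|W\|_{(2r)}\le R_s/40$. Since $\Delta$ has rank at most $2r$, we get $\sigma_{4r+1}(G)\le\sigma_{2r+1}(W)\le\tau$, and Lemma 5.2 applies.

Put $M=X_s+\widehat G$. Expanding $\|X_{s+1}-M\|_F^2\le\|X^*-M\|_F^2$ gives $\|X_{s+1}-X^*\|_F^2\le2\langle X_{s+1}-X^*,M-X^*\rangle$. Therefore

$$\|X_{s+1}-X^*\|_F\le2\|M-X^*\|_{(2r)}\le2\big(R_s/40+9\sqrt{2r}\,\tau\big)=R_{s+1}.$$

*Queries.* The residual sketch has $\|\mathcal L\|_F=\sqrt N\|X_s\|_F\le2R\sqrt N$. It costs $\widetilde O(2^s\sqrt{Np\,rd'})$.

By the RIP and Markov's inequality, $\|e\|\le CR_sN/\sqrt{rd'}$ in all stages, except with probability $0.01+S\eta$. An inner sketch then has $\|\mathcal L\|_F\le\|e\|\sqrt{d'k}/N\le CR_s$ and $\alpha=\widetilde\Omega(R_s/\sqrt{rd'})$. It costs $\widetilde O(\sqrt{Np\,rd'})$. Summing over stages gives the query bound. The failure probabilities total at most $0.1$ when $c_0$ is small.

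*Time.* The proof of Lemma 5.1 samples coordinates of $\mathcal L^\top z$ in proportion to their squares, with $z$ held in superposition. In our two uses this vector is a tensor product:

$$z\otimes X_s,\qquad\text{or}\qquad N^{-1}e\otimes(Z_1V_2^\top+V_1Z_2^\top).$$

In the second case $Z$ is $z$ arranged as a matrix, and the subscripts denote upper and lower blocks. Forming both factors and binary trees of their squared entries takes $O(N+rp)$ steps per sketch. Each sample then takes $\widetilde O(1)$ steps. Orthonormalization and $\mathcal P_r$ cost $O(d'r^2)$ in factored form. Finally, $d'r^2\le rp\le\sqrt{Np\,rd'}$, because the RIP forces $N\ge rd'$. ∎

### 5.2 The Hard Instance

Transpose if necessary so that $d_1=d'$. Call the last $\lfloor d_1/2\rfloor$ rows the *bottom* and the other rows the *top*. Let $m\ge p/2$ be the number of top entries, and put

$$n=r\lfloor d_1/2\rfloor\ge rd'/3,\qquad \ell=\log(Np),\qquad\Lambda=3\sqrt\ell.$$

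Split the columns into $r$ groups, each of size at least $d_2/(2r)$. A bottom row and a column group determine a block. Let $B$ be the isometry whose $n$ columns are the normalized indicators of these blocks.

For $\rho\le1/4$, draw $\theta$ uniformly from the sphere of radius $\rho$ in $\mathbb R^n$. Let the bottom of $X^*$ be $x=B\theta$, and let every top entry equal $\sqrt{(1-\rho^2)/m}$. Each row is constant on each column group, so $X^*$ has rank at most $r$. Also $\|X^*\|_F=1$.

Let $b_i$ be the bottom of $A_i$. Write its top as $w_i+z_i\mathbf 1/\sqrt m$, with $w_i\in\mathcal W=\mathbf 1^\perp\subset\mathbb R^m$. The variables $b_i,w_i,z_i$ are independent standard Gaussians, and

$$y_i=\sqrt{1-\rho^2}\,z_i+\langle b_i,x\rangle.\tag{5.1}$$

The vector $y$ is standard Gaussian and independent of $\theta$. Define

$$\Theta=\{\theta:\|\theta\|=\rho,\ \|\theta\|_\infty\le\Lambda\rho/\sqrt n\},\qquad\mathcal G=\{\theta\in\Theta,\ \|y\|_\infty\le\Lambda\}.$$

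A union bound gives $\mathbb P(\mathcal G)\ge0.995$. On $\Theta$ we have $\|x\|_\infty\le3\Lambda\rho/\sqrt p$. Put $\omega=81\ell\rho/\sqrt p$.

For complex $\mu$, let $N(\mu,I)$ be the complex measure with density $\exp(\mu^\top b-\mu^\top\mu/2)$ relative to $N(0,I)$. Its total mass is one, and its total variation norm is $\exp(\|\operatorname{Im}\mu\|^2/2)$.

A *rule* is a function $F=(F_o)_{o\in\mathcal O}$ of some of the $b_i$, where $\mathcal O$ is finite, $F_o\ge0$ and $\|F\|_1=\sum_oF_o\le1$ everywhere. It is *tame* if, after fixing any subset of its arguments $b_i$ at arbitrary values,

$$\Big\|\int F\,dN(\mu,I)\Big\|_1\le e^{n/4}\quad\text{whenever }\|\operatorname{Im}\mu\|_\infty\le\omega.$$

**Lemma 5.3** (Few queries give tame rules). A rule is tame in either of the following cases.

- (a) It is computed by adaptively reading at most $T$ entries, and $T\omega^2\le n/2$.
- (b) It is a sum of functions of at most $2T$ entries each, $\omega\le\sqrt\ell$, and $T\omega\sqrt\ell\le n/20$.

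**Lemma 5.4** (Tame rules fail). Fix $I\subset\{1,\dots,N\}$ with $|I|\le n/4$. Let a tame rule $F$ of $(b_i)_{i\notin I}$ and guesses $\widehat\theta_o$ be chosen as functions of $y$ and $(b_i,z_i)_{i\in I}$. Then, for an absolute constant $c_*>0$,

$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_oF_o\,\mathbb 1\{\|\widehat\theta_o-\theta\|\le\rho/128\}\Big]\le Ce^{-c_*n}.$$

The last lemma concerns queries to the top. Let $\mathcal H=L^2(\mathcal W)$ with Lebesgue measure, and let $\phi\in\mathcal H$ be the square root of the standard Gaussian density. Let $U_j^z$ act on the work register and $\mathcal H$ as multiplication by $U(w_j+z/\sqrt m)$, where $w_j$ now denotes the $j$th coordinate of $w\in\mathcal W$.

**Lemma 5.5** (Shifting an exact sum). For each $\delta\in\mathbb R$ there is a unitary $\mathsf V_\delta$ on $\mathcal H\oplus\mathcal H$ with the following properties.

- (a) $\|\mathsf V_\delta(\phi,0)-(0,\phi)\|\le2\sqrt{2m}\,e^{-\Lambda^2}$.
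- (b) For all $z,j,U$, the operator $O=U_j^z\oplus U_j^{z+\delta}$ satisfies

$$\|\mathsf V_\delta^*O\mathsf V_\delta-O\|\le2\pi\Lambda|\delta|/\sqrt m+\pi/m.$$

From now on $\rho=256\varepsilon$. Applying $B^\top$ to the bottom of an $\varepsilon$-accurate estimate gives $\widehat\theta$ with $\|\widehat\theta-\theta\|\le\varepsilon$, with probability at least $2/3$.

### 5.3 Proof of Theorem 4.5

Suppose $T\le c\,rd'p/\ell^2$. Fix the coins so that the success probability on our instance is at least $2/3$. Round $\widehat\theta$ to a finite $\varepsilon$-net of the unit ball. Success then gives error at most $2\varepsilon=\rho/128$.

Given $\theta$, $y$ and everything read so far, the unread top entries of each $A_i$ are exchangeable. We may therefore assume that they are read in order.

Reveal and condition on the first $\lfloor m/2\rfloor$ top entries of every $A_i$. Subtract their contribution from $y_i$ and divide by the remaining standard deviation $v\in[2^{-1/2},1]$. This is again model (5.1), with $\theta/v$ in place of $\theta$ and radius $\rho/v\le1/4$. Now $z_i$ is the normalized sum of the remaining top entries. Condition also on their centered part, which is independent of this model.

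The algorithm goes beyond the revealed top entries in at most $D=\lfloor2T/m\rfloor\le n/4$ matrices. For each $I$ with $|I|\le D$, let $F^I_o$ indicate that it outputs $o$ and goes beyond them only within $I$.

Given $y$ and $(b_i,z_i)_{i\in I}$, the rule $F^I$ is computed by reading at most $T$ entries. Since $T\omega^2\le Ccn$, it is tame. Summing Lemma 5.4 over $I$ gives

$$2/3\le0.005+(N+1)^D\,Ce^{-c_*n}.$$

Since $D\log(N+1)\le Ccn$, this is false for small $c$ and large $d'$. ∎

### 5.4 Proof of Theorem 4.6

Suppose $T\le c\,rd'\ell^{-2}\min\{\sqrt p/\varepsilon,p\}$. Put $\delta_i=z_i-y_i$, which is Gaussian with variance at most $2\rho^2$. The event

$$\mathcal G'=\mathcal G\cap\{\max_i|\delta_i|\le2\Lambda\rho\}$$

has probability at least $0.99$. Set

$$\beta=4\pi\Lambda^2\rho/\sqrt m+\pi/m,\qquad D=\lceil6\beta T\rceil+7.$$

The assumptions on $T$, $N$ and $d'$ give

$$\ell D\le Ccn,\qquad T\omega\sqrt\ell\le Ccn,\qquad\omega\le\sqrt\ell.\tag{5.2}$$

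*Step 1: purification.* Fix $y$, $b$ and $\delta$, with all $|\delta_i|\le2\Lambda\rho$. Attach one copy of $\mathcal H\oplus\mathcal H$ to each measurement. Let a query to top entry $j$ of $A_i$ act on the $i$th copy as $U_j^{y_i}\oplus U_j^{y_i+\delta_i}$.

Start every copy in $(0,\phi)$, and let $\Psi$ be the final state. Since $y_i+\delta_i=z_i$, the probability of outcome $o$, averaged over the $w_i$, is $\|\Pi_o\Psi\|^2$. Here $\Pi_o$ is the measurement projector.

*Step 2: change of frame.* The unitary $\mathsf V=\bigotimes_i\mathsf V_{\delta_i}$ commutes with the algorithm's own unitaries, with bottom queries, and with each $\Pi_o$. By Lemma 5.5(a), $\mathsf V^*\Psi$ is within $0.01$ of the final state of a modified run. That run starts every copy in $(\phi,0)$ and replaces the $t$th query $Q_t$ by

$$\mathsf V^*Q_t\mathsf V=Q_t+E_t,\qquad E_t=\sum_iE_{t,i}.$$

The operator $E_{t,i}$ is supported where the index register points to the top of $A_i$. It acts on no other copy of $\mathcal H\oplus\mathcal H$ and depends only on $y$ and $\delta_i$. These operators occupy orthogonal blocks, so Lemma 5.5(b) gives $\|E_t\|\le\beta$.

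*Step 3: expansion.* Expand the modified run in powers of the $E_t$. The terms of order above $D$ have total norm at most

$$\sum_{k>D}(\beta T)^k/k!\le2^{-D}<0.01.$$

Group the other terms by the sequence $\mathbf i=(i_1,\dots,i_k)$ of measurements in their factors $E_{t,i}$. This gives at most $(N+1)^D$ vectors $\Psi_{\mathbf i}$ with

$$\Big\|\mathsf V^*\Psi-\sum_{\mathbf i}\Psi_{\mathbf i}\Big\|\le0.02,\qquad\|\Psi_{\mathbf i}\|\le e^{\beta T}.\tag{5.3}$$

Let $I$ be the set of indices in $\mathbf i$. For $i\notin I$, the $i$th copy never leaves the first summand of $\mathcal H\oplus\mathcal H$, where queries do not involve $\delta_i$. Hence $\Psi_{\mathbf i}$ is a function of $y$, $b$ and $(\delta_i)_{i\in I}$ alone. Define it to be zero if $|\delta_i|>2\Lambda\rho$ for some $i\in I$.

With $y$ and $(\delta_i)_{i\in I}$ held fixed, the bound on $\|\Psi_{\mathbf i}\|$ holds for every $b$. Each $Q_t$ is a sum of operators depending on at most one bottom entry. Therefore

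$$F_o=e^{-2\beta T}\|\Pi_o\Psi_{\mathbf i}\|^2$$

is a rule, and is a sum of functions of at most $2T$ entries each. By (5.2) and Lemma 5.3(b), it is tame and $|I|\le n/4$. Lemma 5.4 applies to it.

*Step 4: summation.* Let $\Pi^\theta$ project onto the outcomes with $\|\widehat\theta_o-\theta\|\le\varepsilon$. By (5.3) and Minkowski's inequality,

$$\sqrt{2/3-0.01}\le\big(\mathbb E\,\mathbb 1_{\mathcal G'}\|\Pi^\theta\Psi\|^2\big)^{1/2}\le0.02+(N+1)^De^{\beta T}\big(Ce^{-c_*n}\big)^{1/2}.$$

By (5.2), the last term is at most $C\exp(Ccn-c_*n/2)$. This is a contradiction for small $c$ and large $d'$. ∎

## 6 Conclusions

We determined the classical and quantum entry complexity of noiseless Gaussian matrix sensing up to logarithmic factors, for all ranks and all sufficiently small errors. Classically, one data pass at the optimal sample size is essentially necessary. With coherent access to the entries, a factor $\varepsilon\sqrt{d_1d_2}$ can be saved, and this is optimal. The exact logarithmic factors remain open, as does the tight cost under noise when $N\gg rd'$.

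## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 5.1

Let $\mu=\mathcal La\in\mathbb R^q$. Take a symmetric grid with an odd number $M$ of points and spacing $\sqrt{2\pi/M}$. On $q$ copies of it, consider the product state with amplitudes proportional to

$$\exp\big(-\|z\|^2/4+\mathrm i\langle z,\mu\rangle/(2\alpha)\big).\tag{A.1}$$

The continuous Fourier transform of (A.1) has squared modulus proportional to the density of $N(\mu/(2\alpha),I/4)$. By Poisson summation, the discrete Fourier transform sends the periodized samples of a Gaussian to the periodized samples of its transform.

Take $M$ to be a large enough polynomial in $q$, $1/\eta$ and $1+\sqrt{Np}\|\mathcal L\|_F/\alpha$. Then periodization and discretization contribute at most $\eta$ in total variation. We transform, measure, add uniform noise on a grid cell, and multiply by $2\alpha$. The result is within $\eta$ of $N(\mu,\alpha^2I)$.

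It remains to apply the phase in (A.1). Put $u=\mathcal L^\top z$. By Markov's inequality, $\|u\|\le\|\mathcal L\|_F/\eta$ except with probability $2\eta^2$.

For nonzero $u$, draw $j$ with probability $u_j^2/\|u\|^2$. The variable $a_j\|u\|^2/u_j$ has mean $\langle z,\mu\rangle$ and second moment at most $\|a\|^2\|u\|^2$. Lemma B.2 estimates its mean within $\alpha\eta$, with failure probability $\eta^2$, at the stated cost.

Run this estimator coherently, apply the estimated phase, and uncompute. For each typical $z$ the error has norm at most $\eta/2+2\eta$. Errors for different $z$ are orthogonal, so the resulting state is within $C\eta$ of (A.1). ∎

### A.2 Proof of Lemma 5.2

Write $Y_t=HV_t+Z_t$, where $Z_t$ has $N(0,\alpha^2)$ entries. Markov's inequality gives $\|Z_t\|\le2\alpha\sqrt{\bar d}/\eta\le\tau/L$, except with probability $\eta$ for each $t$. This settles the case $k=\bar d$, so assume $k=16r$.

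Let the columns of $U$ be the eigenvectors of $H$ whose eigenvalues exceed $\tau$ in absolute value. Let $\Sigma$ be the diagonal matrix of these eigenvalues. There are at most $8r$ of them. If there are none, the claim is immediate.

Put $M_0=\Omega(U^\top\Omega)^\dagger$ and $\Xi_t=U^\top Z_tV_t^\top$. By Lemma B.3 and Markov's inequality, except with probability $CL\eta$,

$$\|M_0\|\le\mu_0:=C\eta^{-2}\sqrt{\bar d/k},\qquad\|\Xi_t\|\le\frac{2\alpha\sqrt k}{\eta}\le\frac{\tau}{Le^3(\mu_0+L)}.$$

Define

$$M_{t+1}=(H+Z_tV_t^\top)M_t\Sigma^{-1}(I+\Xi_tM_t\Sigma^{-1})^{-1}.$$

Inductively, $U^\top M_t=I$ and the columns of $M_t$ lie in the range of $V_t$. The identity $P(I+QP)^{-1}=(I+PQ)^{-1}P$ gives

$$M_{t+1}=U+K_tM_t\Sigma^{-1},\tag{A.2}$$

where $K_t=(I-UU^\top)(H+Z_tV_t^\top)(I+M_t\Sigma^{-1}\Xi_t)^{-1}$.

While $\|M_t\|\le e^3(\mu_0+L)$, the inverses exist and

$$\|K_t\|\le\tau\frac{1+1/L}{1-1/L}\le\tau(1+3/L)\le\frac{4\tau}3.$$

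Then $\|M_{t+1}\|\le1+(1+3/L)\|M_t\|$, so the bound on $\|M_t\|$ persists for all $t\le L$.

Use primes for the columns whose eigenvalues exceed $2\tau$ in absolute value. By (A.2), $\|M'_{t+1}\|\le1+\frac23\|M'_t\|$. Hence $\|M'_{L-1}\|\le4$, and

$$\|(I-V_LV_L^\top)U'\Sigma'\|\le\|K_{L-1}M'_{L-1}\|\le6\tau.$$

The rest of $H$ has norm at most $2\tau$. Thus $\|H-Y_LV_L^\top\|\le8\tau+\|Z_L\|\le9\tau$. ∎

### A.3 Proof of Lemma 5.3

Both hypotheses survive fixing some arguments, so it suffices to bound $f(\mu)=\int F\,dN(\mu,I)$.

(a) The density of $N(\mu,I)$ relative to $N(\operatorname{Re}\mu,I)$ is a product over entries. Each factor has mean one and modulus at most $e^{\omega^2/2}$. Given the entries read, the factors of the unread entries integrate to one. Hence $\|f(\mu)\|_1\le e^{T\omega^2/2}$.

(b) For a set $J$ of entries, put

$$F_J(b)=\sum_{J'\subset J}(-1)^{|J\setminus J'|}F(b_{J'},0).$$

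Then $F=\sum_JF_J$, $\|F_J\|_1\le2^{|J|}$, and $F_J=0$ for $|J|>2T$. Consequently, for every complex $\mu$,

$$\|f(\mu)\|_1\le(2Np+1)^{2T}\exp\big(T\|\operatorname{Im}\mu\|_\infty^2\big).$$

Now let $\|\operatorname{Im}\mu\|_\infty\le\omega$. Consider $t\mapsto f(\operatorname{Re}\mu+t\operatorname{Im}\mu)$ on the strip $0\le\operatorname{Im}t\le\sqrt\ell/\omega$. It is holomorphic, with norm at most $e^{5T\ell}$ throughout and at most one on the real axis. Hadamard's three-lines theorem at $t=\mathrm i$ gives $\|f(\mu)\|_1\le e^{5T\omega\sqrt\ell}\le e^{n/4}$. ∎

### A.4 Proof of Lemma 5.4

Condition on $y$ and $(b_i,z_i)_{i\in I}$. This reveals only the projection of $\theta$ onto an independent subspace of dimension at most $n/4$. So $\theta$ is uniform on a sphere in an affine space of dimension $n'\ge3n/4$.

By concentration on the sphere, its radius is at least $\rho/2$ except with probability $2e^{-cn}$. Assume this, and assume $\|y\|_\infty\le\Lambda$. A cap of angular radius $\varphi\le\pi/2$ has measure at most $\sin^{n'-1}\varphi$. Every fixed guess therefore satisfies

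$$\mathbb P\big(\|\widehat\theta_o-\theta\|\le\rho/128\big)\le64^{-(n'-1)}\le8^{-n}.\tag{A.3}$$

*Analytic continuation.* Given $\theta$ as well, the $b_i$ with $i\notin I$ are independent with laws

$$N(y_ix,\ I-xx^\top)=\mathbb E_{g_i}\,N\big((y_i+\mathrm ig_i)x,\ I\big),\qquad g_i\sim N(0,1).$$

The identity follows by comparing characteristic functions. Let $f(x)\in\mathbb R^{\mathcal O}$ be the expectation of $F$ under these laws. The right side extends $f$ holomorphically to complex $x$ with $\|x\|<1$.

Let $\theta\in\Theta$ and $|t|\le2$. In $f(tx)$, the $i$th complex mean is $t(y_i+\mathrm ig_i)x$. There are two cases.

- If $|g_i|\le\Lambda$, its sup norm is at most $3\Lambda\|x\|_\infty\le\omega$.
- If $|g_i|>\Lambda$, the corresponding measure has total variation norm at most $e^{4\rho^2g_i^2}\le e^{g_i^2/4}$.

Apply tameness to the first group with the second held fixed, and then integrate the second. This gives

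$$\|f(tx)\|_1\le e^{n/4}\big(1+\mathbb E[e^{g^2/4};\,|g|>\Lambda]\big)^N\le e^{n/4+1}.$$

*Dimension counting.* Let $P(\theta)$ be the degree-$n$ Taylor polynomial of $f(B\theta)$ at zero. By Cauchy's estimate on $|t|=2$,

$$\|f(B\theta)-P(\theta)\|_1\le e^{n/4+1}2^{-n}\le1\qquad(\theta\in\Theta).\tag{A.4}$$

The vectors $P(\theta)$, $\theta\in\Theta$, span a space of dimension $K\le\binom{2n}{n}\le4^n$. Choose a basis $P(\theta_1),\dots,P(\theta_K)$ of maximal volume among them. By Cramer's rule, every such $P(\theta)$ has coefficients in $[-1,1]$ in this basis. Hence

$$|P_o(\theta)|\le\bar P_o:=\sum_{k\le K}|P_o(\theta_k)|,\qquad\sum_o\bar P_o\le2\cdot4^n.$$

The weights $\bar P_o$ do not depend on $\theta$. By (A.3) and (A.4), the conditional expectation in the lemma is at most $e^{n/4+1}2^{-n}+2\cdot4^n8^{-n}$. ∎

### A.5 Proof of Lemma 5.5

Let $h(t)=\operatorname{sign}(t)(|t|-2\Lambda)_+$. For $J\le m$, let $\mathsf K_J$ be the unitary Fourier multiplier on $\mathcal H$ with symbol

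$$\exp\Big(\frac{\mathrm i\delta}{\sqrt m}\sum_{l=1}^mh(\xi_l-\xi_J)\Big),\qquad\xi\in\mathcal W.$$

Put

$$\mathsf K=\frac1m\sum_J\mathsf K_J,\qquad\mathsf S=\begin{pmatrix}0&-\mathsf K^*\\\mathsf K&0\end{pmatrix},\qquad\mathsf V_\delta=\exp(\pi\mathsf S/2).$$

Since $\mathsf S$ is skew-adjoint, $\mathsf V_\delta$ is unitary.

(a) Let $\phi'$ be the part of $\phi$ with frequencies $\|\xi\|_\infty\le\Lambda$. All the symbols equal one there. So $\mathsf K\phi'=\mathsf K^*\phi'=\phi'$, and $\mathsf V_\delta(\phi',0)=(0,\phi')$.

The squared Fourier transform of $\phi$ is the Gaussian density on $\mathcal W$ with covariance $I/4$. Hence $\|\phi-\phi'\|^2\le2me^{-2\Lambda^2}$, which proves (a).

(b) Fix $j\ne J$. In the symbol of $\mathsf K_J$, replace the term $h(\xi_j-\xi_J)$ by $\xi_j-\xi_J$. The resulting operator $\mathsf K'$ satisfies $\|\mathsf K'-\mathsf K_J\|\le2\Lambda|\delta|/\sqrt m$. It is a product of two multipliers.

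- The first translates the argument by $\delta(e_j-e_J)/\sqrt m$, where $e_j$ is the $j$th standard basis vector. It intertwines $U_j^z$ with $U_j^{z+\delta}$.
- The second has a symbol that is constant along $e_j-\mathbf 1/m$. It acts only on the variables orthogonal to that vector. It therefore commutes with every function of $w_j=\langle w,e_j-\mathbf 1/m\rangle$.

Thus $\mathsf K'U_j^z=U_j^{z+\delta}\mathsf K'$. Average over $J$, bounding the term $J=j$ by two. We obtain

$$\|\mathsf KU_j^z-U_j^{z+\delta}\mathsf K\|\le4\Lambda|\delta|/\sqrt m+2/m.$$

The same bound holds for $U^*$. Taking adjoints, it therefore bounds both blocks of the commutator $[O,\mathsf S]$. Duhamel's formula gives $\|[O,\mathsf V_\delta]\|\le\frac\pi2\|[O,\mathsf S]\|$, which proves (b). ∎

## B Auxiliary Lemmas

**Lemma B.1** (Candès and Plan, 2011). Suppose $\delta_{4r}\le1$. If $\operatorname{rank}\Delta\le2r$, then

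$$\|(N^{-1}\mathcal A_N^*\mathcal A_N-I)\Delta\|_{(2r)}\le\delta_{4r}\|\Delta\|_F.$$

If $\zeta$ has independent centered $\nu$-sub-Gaussian entries, then with probability at least $1-e^{-t}$,

$$\|N^{-1}\mathcal A_N^*\zeta\|_{(2r)}\le C\nu\sqrt{r(d'+t)/N}.$$

The first bound is polarization. The second follows from a net over unit rank-one matrices and $\|\cdot\|_{(2r)}\le\sqrt{2r}\|\cdot\|_2$.

**Lemma B.2** (Montanaro, 2015). Suppose a quantum circuit samples a real variable with variance at most a known $\sigma^2$. Its mean can be estimated within $\gamma$, with failure probability $\eta$, using $O(1+\sigma/\gamma)$ calls to the circuit and its inverse, up to factors polylogarithmic in $\sigma/\gamma$ and $1/\eta$.

**Lemma B.3** (Halko et al., 2011). A standard Gaussian $q\times k$ matrix $\Gamma$ satisfies $\mathbb E\|\Gamma\|\le\sqrt q+\sqrt k$. If $k\ge16$ and $q\le k/2$, then $\mathbb E\|\Gamma^\dagger\|\le C/\sqrt k$.
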